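# Tight Byzantine Error Floors for Decentralized Learning under Bounded Neighborhood Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

With a trusted server, a fraction $\delta$ of Byzantine clients causes an asymptotic error of order $\delta\zeta^2$, where $\zeta^2$ bounds the gradient dissimilarity. Li, Cao and Song (2026) report the same order on sparse networks, assuming that dissimilarity is also bounded in every neighborhood. We determine when this is possible. Suppose the nontrivial eigenvalues of the honest mixing matrix lie in $[-1+\nu,1-p]$, with $p\le\min\{\nu,1/2\}$ and $\nu\le1$. Suppose attackers make up at most a fraction $\delta\le p/300$ of the clients and of each honest client's weights, and clients know only their own links. For smooth nonconvex losses, the minimax asymptotic error over weighted networks is
$$\Theta\Big(\zeta^2\min\Big\{\frac{\delta}{p},\ \frac{\delta}{\nu}+\frac{\delta^2}{p^3}\Big\}\Big).$$
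In this range, the server-level error is attainable exactly when $\nu=\Omega(1)$ and $\delta=O(p^3)$. We also find the minimax order when the neighborhood bound differs from the global one. Finally, consider algorithms that see the network only through a worst-case $(\delta,\kappa)$-robust aggregator, for a number of rounds subexponential in the network size. On large networks their optimal error is $(1+o(1))\kappa\zeta^2(2-p)/p$ as $\kappa/p\to0$. For $\kappa=\Theta(\delta)$, this can exceed the minimax error by a factor of order $1/p$.

## 1. Introduction

In decentralized learning, clients train a common model by exchanging messages with their neighbors. Some clients may be Byzantine and send whatever they like. When data are heterogeneous, an honest client with unusual data can look like an attacker, so some error remains however long training runs. With a server, this error has order $\delta\zeta^2$ (Karimireddy et al., 2022; Allouah et al., 2023).

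On a network with spectral gap $p$, the guarantees of He et al. (2022) and Gaucher et al. (2025) have order $\delta\zeta^2/p^2$. Li et al. (2026) combine robust aggregation with Exact Diffusion and scale the dual update by a factor $q$. For their momentum method `BRED-M` they state the error $O(\kappa\zeta^2/(1-q)^2)$, and conclude that it matches the server lower bound when $\kappa=O(\delta)$.

Their Assumption 4 differs from the assumptions of those two earlier works: it bounds the gradient variance in *every neighborhood* as well as globally. This paper asks how much that extra condition is worth, and whether it can remove the topology from the error.

*Table 1. Asymptotic error in squared gradient norm. Our rows assume $p\le1/2$ and equal global and neighborhood bounds. The minimax rows assume $\delta\le p/300$. The last row has the conditions of Theorem 2.*

| Work | Setting | Error |
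|---|---|---|
| Karimireddy et al. (2022) | server | $\Omega(\delta\zeta^2)$ |
| He et al. (2022) | global bound, $\delta=O(p^2)$ | $O(\delta\zeta^2/p^2)$ |
| Gaucher et al. (2025) | averaging, global bound, $\delta=O(p)$ | $O(\delta\zeta^2/p^2)$ |
| Li et al. (2026), as stated | both bounds | $O(\kappa\zeta^2/(1-q)^2)$ |
| **This paper**, minimax | $W\succeq0$, $\delta\le p^3$ | $\Theta(\delta\zeta^2)$ |
| | $W\succeq0$, $p^3\le\delta\le p^2$ | $\Theta(\delta^2\zeta^2/p^3)$ |
| | $W\succeq0$, $\delta\ge p^2$ | $\Theta(\delta\zeta^2/p)$ |
| | eigenvalues down to $-1+p$ | $\Theta(\delta\zeta^2/p)$ |
| **This paper**, aggregator only | $W\succeq0$ or general | $(1+o(1))\kappa\zeta^2(2-p)/p$ |

**Key results.** The neighborhood condition lowers the optimal error by an amount that depends on both ends of the spectrum of the mixing matrix $W$. An analysis that uses only the robustness coefficient of an aggregator cannot obtain this gain. The contributions are as follows.

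- **Lower bounds for all algorithms.** Three networks force three different error terms. The terms $\delta^2\zeta^2/p^3$ and $\delta\zeta^2/\nu$ appear to be new.
- **A matching algorithm.** For $\delta\le p/300$ and known problem parameters, *Capacity-Weighted Consensus* (`CWC`) attains these bounds in every dimension, with no logarithmic loss.
- **The limit of robust aggregation.** For methods that use only a robust aggregator and subexponentially many rounds, we find the optimal error with its leading constant. We also show that, under a worst-case aggregator, no fixed $q$ makes the error of `BRED-M` independent of the topology.

### 1.1. Related Work

**Upper bounds on networks.** Besides the works in Table 1, Peng et al. (2021) adapt the sign updates of RSA (Li et al., 2019) to networks through a total-variation penalty. `CWC` uses their type of update. Its new ingredients are data-dependent edge capacities and the cut inequality that justifies them. The proof of that inequality borrows from the derivation of concentration from a spectral gap (Gromov & Milman, 1983), and from the link between the smallest eigenvalue and bipartiteness (Trevisan, 2012). The first phase of `CWC` is robust gossip, with a trimming rule close to nearest-neighbor mixing (Allouah et al., 2023). Reducing robust optimization to descent with inexact gradients is standard (see Gaucher et al., 2026).

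**Lower bounds.** He et al. (2022) prove an impossibility result on a dumbbell graph by letting an attacker simulate a clique, in the manner of Fischer et al. (1986). We use the same simulation device. Peng et al. (2023; 2026) prove lower bounds for restricted classes of decentralized methods. For a server with a worst-case aggregator, Shi et al. (2025) and Ruan et al. (2026) obtain $\Omega(\kappa\zeta^2)$ for linear-span methods and robust SGD, respectively. Our Theorem 2 allows nonlinear and randomized clients, and identifies the dependence on the gap. Its proof follows the pattern of statistical-query lower bounds (Kearns, 1998).

**Notations.** For a family $v=(v_i)_{i\in\mathcal H}$ indexed by the $n_h$ honest clients, $\bar v$ is its mean. We write $\langle u,v\rangle_{\mathcal H}=n_h^{-1}\sum_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_{\mathcal H}$. We set $\operatorname{sgn}(x)=x/\|x\|$ and $\operatorname{sgn}(0)=0$.

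## 2. Preliminaries

**Problem statement.** There are $n$ clients, split into an unknown honest set $\mathcal H$ and a Byzantine set $\mathcal B$. The objective is $f_{\mathcal H}=n_h^{-1}\sum_{i\in\mathcal H}f_i$ on $\mathbb R^d$. Links have symmetric weights $a_{ij}\ge0$, with $\sum_ja_{ij}=1$. The neighbors of $i$ are $\mathcal N_i=\{j\ne i:a_{ij}>0\}$. As in He et al. (2022), the honest mixing matrix moves Byzantine weight to the diagonal:
$$w_{ij}=a_{ij}\quad(i\ne j\text{ in }\mathcal H),\qquad w_{ii}=a_{ii}+\sum_{j\in\mathcal B}a_{ij}.$$

**Assumption 1** (network). *We have $|\mathcal B|\le\delta n$. Every honest $i$ satisfies $\sum_{j\in\mathcal B}a_{ij}\le\delta$ and $w_{ii}>0$. The eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[-1+\nu,1-p]$, where $0<p\le1/2$ and $p\le\nu\le1$.*

The choice $\nu=p$ is the usual bound on the second-largest eigenvalue magnitude. The choice $\nu=1$ means $W\succeq0$.

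The global and neighborhood variances of a family are
$$V(v)=\|v-\bar v\|_{\mathcal H}^2,\qquad V_i(v)=\sum_{j\in\mathcal H}w_{ij}\|v_j-(Wv)_i\|^2 .$$
Since $W$ is symmetric and stochastic,
$$\frac1{n_h}\sum_iV_i(v)=\langle v,(I-W^2)v\rangle_{\mathcal H}.\tag{1}$$

**Robust decentralized learning.** An algorithm runs for finitely many synchronous rounds. Each client knows $n$, its index, its incident links and weights, and the parameters in the assumptions. In a round it may draw random bits, query any number of stochastic gradients, and send arbitrary messages to its neighbors. There are no digital signatures. Attackers see all data and all random bits drawn so far. If honest client $i$ outputs $\hat x_i$, the error is
$$\operatorname{err}=\frac1{n_h}\sum_{i\in\mathcal H}\mathbb E\|\nabla f_{\mathcal H}(\hat x_i)\|^2 .$$

**Definition 1** ($(\delta,\kappa)$-robustness; Allouah et al., 2023; Li et al., 2026). *An aggregator is $(\delta,\kappa)$-robust if, for all honest inputs $v$ and all Byzantine messages, its output $R_i$ at each honest client satisfies*
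$$\|R_i-(Wv)_i\|^2\le\kappa V_i(v).\tag{2}$$

## 3. Methodology

### 3.1. Which Groups Can Be Hidden

We begin with the intuition for the rates. Let $\omega^2$ bound the neighborhood variances. A group of honest clients can be imitated by attackers if every outsider gives it weight at most $\delta$. A gap of $p$ allows such a group to contain a fraction of order $\delta/p$ of all clients.

The group's members give weight about $p$ to clients unlike themselves, so their gradients can be displaced by about $\omega/\sqrt p$. This shifts the mean by $\delta\omega/p^{3/2}$.

A nearly bipartite group avoids this restriction. If its two sides hold different gradients, each member sees only one value and has no neighborhood variance. The bottom of the spectrum limits such a group to a fraction of order $\delta/\nu$.

### 3.2. Data-Dependent Edge Capacities

In a sign update, each link exerts a bounded force, which we call its capacity. Capacities must be large enough to pull every honest group into consensus. The attackers' effect on the mean is at most of order $\delta$ times the *average* capacity of the clients. We therefore give large capacities only to clients far from a rough center. Each link uses the smaller capacity of its two endpoints, so an attacker cannot raise it.

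The rough center is computed with the following aggregator $\mathcal A_i$. Minimize $\sum_ju_j\|v_j-v_k\|^2$ over $k\in\mathcal N_i\cup\{i\}$ and weights $0\le u_j\le a_{ij}$ with $\sum_ju_j=1-\delta$. Return $\sum_ju_jv_j/(1-\delta)$. For each $k$, the minimizing weights are found by sorting.

### 3.3. The CWC Algorithm

Given variance bounds $\zeta^2,\omega^2$ and a tolerance $\tau>0$, set
$$\ell=\frac{2\omega}{\sqrt p},\quad \chi=3\min\Big\{\zeta,\frac\omega{\sqrt\nu}\Big\},\quad M=\chi\sqrt{\frac\nu\delta},\quad \Lambda=\frac{p\ell}{4\delta},\quad m_0=\frac{14\ell}p+\frac M\nu .$$
Also set $\tau_1=\frac12\min\{\zeta,\omega,\tau\}$ and $D=\Lambda+pm_0/(8\delta)$.

> **Algorithm 1** `CWC` at client $i$, with input $v_i$
>
> 1. Set $z_i=v_i$. Repeat $T_1=\lceil(8/p)\log(\sqrt n\,\zeta/\tau_1)\rceil$ times: exchange $z$ and set $z_i\leftarrow(z_i+\mathcal A_i(z))/2$.
> 2. If $p^2\zeta^2\le\delta\omega^2$, return $z_i$.
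> 3. Set $y_i=v_i-z_i$ and exchange $y$. Let $b_i$ be $y_i$ clipped to norm at most $\min\{\Lambda,\ \|\mathcal A_i(y)\|+M+2\omega\}$.
> 4. For $j\in\mathcal N_i\cup\{i\}$, set $m_j=m_0+\frac2p\min\{\|y_j\|,\Lambda\}$ and $m_{ij}=\min\{m_i,m_j\}$.
> 5. Set $Y_i=0$. Repeat $T_2=\lceil4nD^2/\tau^2\rceil$ times: exchange $Y$ and set
> $$Y_i\leftarrow Y_i+b_i-2\sum_{j\in\mathcal N_i}a_{ij}m_{ij}\operatorname{sgn}(Y_i-Y_j).$$
> 6. Return $z_i+Y_i/T_2$.

**Description of the outer loop.** All clients start from $x_i^0=0$. At step $k<K$, client $i$ averages $B$ stochastic gradients at $x_i^k$ and passes the result to `CWC`. It receives $o_i^k$ and sets $x_i^{k+1}=x_i^k-o_i^k/L$. After the last round it draws $k$ uniformly from $\{0,\dots,K-1\}$. It outputs $x_i^k$, projected onto a ball specified in Lemma 5.

## 4. Theoretical Analysis

### 4.1. Assumptions

**Assumption 2** (smoothness and noise). *Each honest $f_i$ is $L$-smooth, and $f_{\mathcal H}(0)-\inf f_{\mathcal H}\le\Delta$. Given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$.*

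**Assumption 3** (global and neighborhood dissimilarity). *There are $\zeta,\omega>0$ such that, for every $x$, the family $v_j=\nabla f_j(x)$ satisfies $V(v)\le\zeta^2$ and $V_i(v)\le\omega^2$ for all $i\in\mathcal H$.*

Assumption 4 of Li et al. (2026) is the case $\omega=\zeta$. The *minimax asymptotic error* is
$$\varepsilon^\star=\sup_{n,d,L,\sigma,\Delta}\ \inf_{\text{algorithms}}\ \sup_{\text{instances, attacks}}\operatorname{err},$$
where instances satisfy Assumptions 1–3 with the given $\delta,p,\nu,\zeta,\omega$.

### 4.2. Minimax Results

**Theorem 1** (minimax error). *Under Assumptions 1–3 with $0<\delta\le p/300$, there are universal constants $c,C>0$ such that $c\,\Phi\le\varepsilon^\star\le C\,\Phi$, where*
$$\Phi=\underbrace{\min\Big\{\frac{\delta\zeta^2}{\nu},\frac{\delta\omega^2}{\nu^2}\Big\}}_{\text{bottom of the spectrum}}+\underbrace{\min\Big\{\frac{\delta\zeta^2}{p},\frac{\delta^2\omega^2}{p^3}\Big\}}_{\text{top of the spectrum}} .$$
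*The lower bound holds for noiseless scalar quadratics on arbitrarily large networks. For fixed $L,\sigma,\Delta,\zeta,\omega$, the method of Section 3.3 reaches error $C\Phi+\epsilon$ with numbers of rounds and samples polynomial in $n$, $1/\delta$ and $1/\epsilon$.*

**Remark 1** (knowledge of the network). The upper bound never uses $|\mathcal B|\le\delta n$. If this condition is dropped, the lower bound holds even when clients know the entire network (Appendix B.2).

Substituting $\omega=\zeta$ and using $\nu\ge p$ gives the following.

**Corollary 1** (when the server error is attainable). *Under the conditions of Theorem 1 with $\omega=\zeta$,*
$$\varepsilon^\star=\Theta\big(\zeta^2\min\{\delta/p,\ \delta/\nu+\delta^2/p^3\}\big).$$
*In particular, $\varepsilon^\star=O(\delta\zeta^2)$ if and only if $\nu=\Omega(1)$ and $\delta=O(p^3)$.*

**Remark 2.** The gap alone does not determine the error. For $\delta\le p^3$, allowing eigenvalues down to $-1+p$ multiplies the error for positive semidefinite matrices by a factor of order $1/p$.

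### 4.3. The Limits of Robust Aggregation

Call an algorithm *aggregator-based* if, in each round, every honest client submits a vector and receives only a vector $R_i$ satisfying (2), chosen by the adversary. The vectors in a round may have any common finite dimension. Clients see neither raw messages nor link weights, but their computations are otherwise arbitrary. This class contains `BRED` and `BRED-M`. Any guarantee whose proof uses only (2) must hold against this adversary.

**Theorem 2** (aggregator-based algorithms). *Suppose Assumptions 1–3 hold and $r:=\kappa(2-p)/p\in(0,1/4]$.*

*(a) Any error greater than $r\zeta^2/(1-\sqrt r)^2$ is attained by an aggregator-based algorithm. With the other parameters fixed, it uses $O(\log n)$ rounds.*

*(b) Let $\omega^2\ge\min\{1,4p\}\zeta^2$. There are $c',n_0>0$, depending only on $\kappa$ and $p$, with the following property. For $n\ge n_0$, every aggregator-based algorithm with at most $e^{c'n}$ rounds has*
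$$\operatorname{err}\ge r(1-\sqrt r)^3\zeta^2$$
*on some instance with $W\succeq0$ and noiseless scalar quadratics.*

**Remark 3** (separation). Take $\nu=1$, $\kappa=9\delta$ and $\delta\le\min\{p^3,p/300\}$. The error in Theorem 2 exceeds $\varepsilon^\star$ by a factor $\Theta(1/p)$ when $\omega=\zeta$, and by $\Theta(1/p^2)$ when $\omega^2=4p\zeta^2$.

The next statement uses the error criterion of Li et al. (2026).

**Corollary 2** (scaled dual ascent). *Let $p\le1/2$ and $r\in(0,1/4]$. There is a noiseless instance with $W\succeq0$ and $\omega=\zeta$, and a fixed rule satisfying (2), with the following property. Fix any $q\in[0,1]$, and run `BRED` or `BRED-M` from $0$ with any momentum $\beta_K\in[0,1)$ and step size $\eta_K\to0$. Then*
$$\lim_{K\to\infty}\frac1K\sum_{k<K}\|\nabla f_{\mathcal H}(\bar x^k)\|^2\ \ge\ r(1-\sqrt r)^2\zeta^2\ \ge\ \frac{\kappa\zeta^2}{4p}.$$

**Remark 4.** For fixed $q$, the constant in the term $O(\kappa\zeta^2/(1-q)^2)$ of Li et al. therefore cannot be independent of the topology. The proof of their Lemma 2 takes $q>(1-\sqrt p)/(1+\sqrt p)$. In that range $(1-q)^{-2}>1/(4p)$, so their term is consistent with Corollary 2, but it is at least of order $\kappa\zeta^2/p$.

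## 5. Conclusion

For $\delta\le p/300$, we determined the order of the minimax Byzantine error under global and neighborhood dissimilarity bounds. With equal bounds and $W\succeq0$, its behavior changes at $\delta\asymp p^3$ and at $\delta\asymp p^2$. The improvement below $p^2$ cannot be derived from the robustness coefficient alone. The results are worst-case over weighted networks and concern the asymptotic error. `CWC` needs the problem parameters, and we have not optimized its constants or its number of rounds.

## Organization

Appendix A proves the upper bound of Theorem 1, and Appendix B proves the lower bound. Appendix C proves Theorem 2 and Corollary 2.

## A. Proof of Theorem 1: Upper Bound

### A.1. Proof Outline

The proof uses five lemmas. Assumption 1 holds throughout.

**Aggregation error.**

**Lemma 1.** *For $\delta\le1/40$, the rule $\mathcal A_i$ satisfies (2) with $\kappa=9\delta$.*

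**Rough center.**

**Lemma 2.** *Let $r=\kappa(2-p)/p$ and $0<\theta<1-\sqrt r$. Let $z^{t+1}=z^t+\theta(R^t-z^t)$, where $R^t$ satisfies (2) for the input $z^t$. Then*
$$\|\bar z^t-\bar z^0\|\le\frac{\sqrt{rV(z^0)}}{1-\theta-\sqrt r},\qquad \sqrt{V(z^t)}\le\big(1-\theta(1-\theta-\sqrt r)p\big)^t\sqrt{V(z^0)}.$$

**Cut inequality.** This is the main step. It shows that the capacities suffice for every set containing at most half the honest clients. Write $\partial S=\sum_{i\in S,\,j\in\mathcal H\setminus S}w_{ij}$.

**Lemma 3.** *Suppose $V_i(y)\le p\ell^2$ for all $i$. Put $F_i=\|y_i\|$ and $G_i=\|(Wy)_i\|$, and define $m_{ij}$ as in Algorithm 1. Every $S\subset\mathcal H$ with $|S|\le n_h/2$ satisfies $|S|\le2\,\partial S/p$ and*
$$\sum_{i\in S}\min\{F_i,\ \Lambda,\ G_i+M+2\ell\}\le\sum_{i\in S,\,j\in\mathcal H\setminus S}w_{ij}m_{ij}.$$

**Averaging error.**

**Lemma 4.** *Let $\delta\le p/300$, $V(v)\le\zeta^2$ and $V_i(v)\le\omega^2$ for all $i$. The honest outputs $o_i$ of `CWC` satisfy $\|\bar o-\bar v\|\le67\sqrt\Phi$ and $\max_i\|o_i-\bar o\|\le\tau$.*

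**Descent lemma.**

**Lemma 5.** *Let Assumptions 2 and 3 hold, and fix $K,B$ and $\tau>0$. Suppose an averaging routine guarantees $\|\bar o-\bar v\|\le E$ and $\max_i\|o_i-\bar o\|\le\tau/(2K)$ whenever $V(v)\le(\zeta+\tau)^2$ and all $V_i(v)\le(\omega+\tau)^2$. Put*
$$Q=\frac{2L\Delta}K+(E+\tau)^2,\qquad\rho=\frac KL\big(\sqrt{KQ}+E+2\tau\big).$$
*The outer loop with this routine, and with final projection onto the ball of radius $\rho$ about $0$, satisfies*
$$\operatorname{err}\le(\sqrt Q+\tau)^2+\frac{4nK\sigma^2}{B\tau^2}\big(\sqrt{2L\Delta}+L\rho\big)^2 .$$

### A.2. Proof of the Upper Bound

Take $\tau=\min\{\zeta,\omega,\sqrt{\epsilon/18}\}$ and $K=\max\{1,\lceil12L\Delta/\epsilon\rceil\}$. Run `CWC` with bounds $\zeta+\tau$, $\omega+\tau$ and tolerance $\tau/(2K)$. These bounds multiply $\Phi$ by at most $4$, so Lemma 4 allows $E=134\sqrt\Phi$ in Lemma 5. Then
$$(\sqrt Q+\tau)^2\le4L\Delta/K+4E^2+6\tau^2\le4E^2+2\epsilon/3 .$$
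Choose $B$ so that the last term in Lemma 5 is at most $\epsilon/3$. Because $1/\nu\le1/p\le1/\delta$, the quantities $K,B,T_1,T_2$ are polynomial as claimed. ∎

### A.3. Proof of the Supporting Lemmas

**Proof of Lemma 1.** Fix $i$. Write $g=(Wv)_i$, let $u$ be the selected weights, and let $R$ be the output. Choose weights $h_j\le a_{ij}$, supported on honest clients, of total mass $1-\delta$. Then $h_j\le w_{ij}$, so
$$\sum_kw_{ik}\sum_jh_j\|v_j-v_k\|^2\le2V_i(v).$$
Some candidate pair $(k,h)$ therefore has objective at most $2V_i(v)$. Since $R$ is the $u$-weighted mean, $\sum_ju_j\|v_j-R\|^2\le2V_i(v)$.

The overlap $s_j=\min\{u_j,h_j\}$ has mass at least $1-2\delta$. The remainders $w_{i\cdot}-s$ and $u-s$ are nonnegative, with masses at most $2\delta$ and $\delta$. We have $\sum_jw_{ij}(v_j-g)=0$ and $\sum_ju_j(v_j-R)=0$. Applying Cauchy–Schwarz to the remainders gives
$$\Big\|\sum_js_j(v_j-g)\Big\|\le\sqrt{2\delta V_i(v)},\qquad\Big\|\sum_js_j(v_j-R)\Big\|\le\sqrt{2\delta V_i(v)}.$$
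Hence $\|R-g\|^2\le8\delta V_i(v)/(1-2\delta)^2\le9\delta V_i(v)$. ∎

**Proof of Lemma 2.** Put $e=z^t-\bar z^t$, $s_t=\|e\|_{\mathcal H}$ and $\xi=R^t-Wz^t$. If $s_t=0$, then $\xi=0$ and nothing moves. Otherwise let $\mathcal E=\langle e,(I-W)e\rangle_{\mathcal H}\in[ps_t^2,2s_t^2]$.

By (1), (2) and $I-W^2\preceq(2-p)(I-W)$,
$$\|\xi\|_{\mathcal H}^2\le rp\,\mathcal E\le r\mathcal E^2/s_t^2 .$$
Since $(I-W)^2\preceq2(I-W)$,
$$\|e-\theta(I-W)e\|_{\mathcal H}\le\sqrt{s_t^2-2\theta(1-\theta)\mathcal E}\le s_t-\theta(1-\theta)\mathcal E/s_t .$$
Thus $s_t-s_{t+1}\ge\theta(1-\theta-\sqrt r)\mathcal E/s_t$, which gives the contraction. The mean moves by at most
$$\theta\|\xi\|_{\mathcal H}\le\frac{\sqrt r}{1-\theta-\sqrt r}\,(s_t-s_{t+1}).$$
Summing over $t$ proves the first claim. ∎

**Proof of Lemma 3.** For a real function $\varphi$ supported on $S$, we have $(\sum\varphi_i)^2/n_h\le\frac12\sum\varphi_i^2$. The spectral bounds on $I-W$ and $I+W$ therefore give
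$$\frac p2\sum_i\varphi_i^2\le\frac12\sum_{i,j\in S}w_{ij}(\varphi_i-\varphi_j)^2+\sum_{i\in S,\,j\notin S}w_{ij}\varphi_i^2,\tag{3}$$
$$\nu\sum_i\varphi_i^2\le\frac12\sum_{i,j\in S}w_{ij}(\varphi_i+\varphi_j)^2+\sum_{i\in S,\,j\notin S}w_{ij}\varphi_i^2.\tag{4}$$
All indices here are honest. Taking $\varphi=\mathbf 1_S$ in (3) gives $|S|\le2\,\partial S/p$.

Let $d_{ij}=\|y_j-(Wy)_i\|$. Then
$$|F_j-G_i|\le d_{ij},\qquad\sum_jw_{ij}d_{ij}^2\le p\ell^2 .$$
We treat separately $u_i=\min\{F_i,G_i,\Lambda\}$, which is symmetric in $(F_i,G_i)$, and $h_i=F_i-G_i$, which is antisymmetric.

*The symmetric part.* Comparing $F_i$ with $G_j$ and $G_i$ with $F_j$ gives $|u_i-u_j|\le\max\{d_{ij},d_{ji}\}$. Take $\varphi_i=\sqrt{u_i+\ell}$ on $S$. For $i,j\in S$,
$$(\varphi_i-\varphi_j)^2\le\frac{d_{ij}^2+d_{ji}^2}{4\ell}.$$
For $i\in S$ and $j\notin S$, use $G_i\le F_j+d_{ij}$ and $d_{ij}\le\ell+d_{ij}^2/(4\ell)$ to obtain
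$$\varphi_i^2\le\min\{F_i,F_j,\Lambda\}+2\ell+\frac{d_{ij}^2}{4\ell}.$$
Let $P=\sum_{i\in S,\,j\notin S}w_{ij}\min\{F_i,F_j,\Lambda\}$. In (3), the terms involving $d$ add up to $\sum_{i\in S}\sum_jw_{ij}d_{ij}^2/(4\ell)\le p\ell|S|/4$. Hence
$$\frac p2\Big(\sum_{i\in S}u_i+\ell|S|\Big)\le\frac{p\ell|S|}4+P+2\ell\,\partial S,$$
and so
$$\sum_{i\in S}u_i\le\frac{2P}p+\frac{4\ell}p\,\partial S.\tag{5}$$

*The antisymmetric part.* We have $|h_i+h_j|\le d_{ij}+d_{ji}$. For $t>0$, let $\varphi_i$ be $h_i$ clipped to $[-t,t]$ on $S$. Clipping is odd and $1$-Lipschitz, so (4) gives
$$\nu t^2\,\big|\{i\in S:|h_i|\ge t\}\big|\le2p\ell^2|S|+t^2\,\partial S .$$
As $\nu\ge p$, this count is at most $|S|\min\{1,2\ell^2/t^2\}+\partial S/\nu$. Integrating over $t\in(0,M)$ yields
$$\sum_{i\in S}\min\{|h_i|,M\}\le3\ell|S|+\frac M\nu\,\partial S.\tag{6}$$

*Conclusion.* We have $\min\{F_i,\Lambda,G_i+M+2\ell\}\le u_i+\min\{|h_i|,M\}+2\ell$. By (5), (6) and $|S|\le2\,\partial S/p$, the sum over $S$ is at most $2P/p+m_0\,\partial S$. This equals the right side of the claim. ∎

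**Proof of Lemma 4.**

*The first phase.* Apply Lemma 2 with $\kappa=9\delta$ and $\theta=1/2$. Here $r\le18\delta/p<1/16$, so the contraction factor is at most $1-p/8$. After $T_1$ rounds,
$$\max_i\|z_i-\bar z\|\le\tau_1,\qquad\|\bar z-\bar v\|\le4\sqrt{rV(v)}\le\min\{1,17\sqrt{\delta/p}\}\sqrt{V(v)} .$$
If the algorithm stops at step 2, then $\delta\zeta^2/p\le\Phi$ and the lemma follows. Assume it continues, so that the second term of $\Phi$ is $\delta^2\omega^2/p^3$.

*The centered inputs.* On $\mathbf 1^\perp$ we have $I-W^2\succeq pI$ and $(I-W)^2\preceq(2/\nu)(I-W^2)$. Together with (1) and $\|I-W\|\le2$, these give $V(v)\le\omega^2/p$ and $\|v-Wv\|_{\mathcal H}\le2\min\{\zeta,\omega/\sqrt\nu\}$. Hence $y=v-z$ satisfies
$$V_i(y)\le(\omega+\tau_1)^2\le p\ell^2,\qquad\|y\|_{\mathcal H}\le\sqrt{2V(v)}+\tau_1\le\ell,\qquad\|y-Wy\|_{\mathcal H}\le\chi .$$
By Lemma 1, $\|\mathcal A_i(y)-(Wy)_i\|\le2\omega$. The clipping radius thus lies between $\min\{\Lambda,G_i+M\}$ and $\min\{\Lambda,G_i+M+2\ell\}$. In particular, Lemma 3 bounds $\sum_{i\in S}\|b_i\|$.

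*From cuts to vectors.* Define $\operatorname{TV}(Y)=\frac12\sum_{i,j\in\mathcal H}w_{ij}m_{ij}\|Y_i-Y_j\|$. First let $Y$ be scalar, with median $\mu$. Apply Lemma 3 to the sets $\{Y>t\}$ for $t>\mu$ and $\{Y<t\}$ for $t<\mu$, and integrate over $t$. Since $m_{ij}\ge m_0$, we get
$$\sum_i\|b_i\||Y_i-\mu|\le\operatorname{TV}(Y),\qquad\sum_i|Y_i-\mu|\le\frac{2\operatorname{TV}(Y)}{pm_0}.$$
Now $|\bar Y-\mu|\le n_h^{-1}\sum_i|Y_i-\mu|$, and the mean of $\|b_i\|$ is at most $\ell\le pm_0/14$. Therefore
$$\sum_i\|b_i\|\|Y_i-\bar Y\|\le\frac87\operatorname{TV}(Y),\qquad\sum_i\|Y_i-\bar Y\|\le\frac{4\operatorname{TV}(Y)}{pm_0}.\tag{7}$$
For vector-valued $Y$, apply (7) to $\langle\gamma,Y_i\rangle$ with $\gamma$ standard Gaussian, and take expectations. As $\mathbb E|\langle\gamma,x\rangle|=\sqrt{2/\pi}\,\|x\|$, (7) holds in every dimension.

*Agreement.* Let $\iota_i$ be the increment of $Y_i$ in one round of step 5. Its Byzantine part has norm at most
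$$2\delta m_i\le2\delta m_0+\ell\le pm_0/8 .$$
This also shows $\|\iota_i\|\le\Lambda+2m_i\le D$. By symmetry, the honest links contribute $-2\operatorname{TV}(Y)$ to $\sum_i\langle\iota_i,Y_i-\bar Y\rangle$. Thus (7) gives
$$\sum_i\langle\iota_i,Y_i-\bar Y\rangle\le\Big(\frac87+\frac12-2\Big)\operatorname{TV}(Y)\le0 .$$
So $\sum_i\|Y_i-\bar Y\|^2$ grows by at most $nD^2$ per round. At the end, $\|o_i-\bar o\|\le\tau_1+D\sqrt{n/T_2}\le\tau$.

*Bias.* The honest link terms cancel in the mean, and $\bar v=\bar z+\bar y$. Hence $\|\bar o-\bar v\|\le\|\bar b-\bar y\|+2\delta\bar m$. Using $(x-a)_+\le x^2/(4a)$,
$$\|\bar b-\bar y\|\le\frac1{n_h}\sum_i\big[(F_i-\Lambda)_++(F_i-G_i-M)_+\big]\le\frac{\ell^2}{4\Lambda}+\frac{\chi^2}{4M}.$$
Also $\bar m\le16\ell/p+M/\nu$. Substituting the parameters,
$$\|\bar o-\bar v\|\le\frac{33\delta\ell}p+\frac94\chi\sqrt{\frac\delta\nu}\le66\frac{\delta\omega}{p^{3/2}}+7\sqrt{\frac\delta\nu}\min\Big\{\zeta,\frac\omega{\sqrt\nu}\Big\}\le67\sqrt\Phi .$$
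The last step is Cauchy–Schwarz. ∎

**Proof of Lemma 5.** By Chebyshev's inequality, all mini-batch errors have norm at most $\tau/2$, except with probability at most $4nK\sigma^2/(B\tau^2)$. Work on this event.

By induction, $L\|x_i^k-\bar x^k\|\le k\tau/(2K)$. Indeed, this bound puts each input within $\tau$ of $\nabla f_i(\bar x^k)$. The routine's guarantee then applies, and gives the bound for $k+1$. It also gives $\|\bar o^k-\nabla f_{\mathcal H}(\bar x^k)\|\le E+\tau$. Smoothness now implies
$$f_{\mathcal H}(\bar x^{k+1})\le f_{\mathcal H}(\bar x^k)-\frac{\|\nabla f_{\mathcal H}(\bar x^k)\|^2}{2L}+\frac{(E+\tau)^2}{2L}.$$
Therefore $K^{-1}\sum_k\|\nabla f_{\mathcal H}(\bar x^k)\|^2\le Q$. Every step has length at most $\rho/K$, so the projection is inactive. The average squared gradient norm at each client is at most $(\sqrt Q+\tau)^2$.

Outside the event, the projected output has gradient norm at most $\|\nabla f_{\mathcal H}(0)\|+L\rho\le\sqrt{2L\Delta}+L\rho$. ∎

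## B. Proof of Theorem 1: Lower Bound

### B.1. The Networks

Let $N=\lceil2/\delta\rceil$. The honest clients form classes arranged on a path. The first class is a *core* of size $N$, and the second is a *gateway* of size $2$. Any further classes form the *interior*.

Adjacent classes $X,X'$ with conductance $c$ are joined by weight $c/(|X||X'|)$ between each pair of their clients. Let $c_0\le2$ be the conductance between core and gateway. A second, Byzantine gateway of size $2$ is joined to the core in the same way, and to no other class. The remaining weight in each row is spread uniformly over the client's own class, including itself.

Each core client gives the attackers weight $c_0/N\le\delta$, and $|\mathcal B|=2\le\delta n$. In all three constructions below, $\delta\le p/300$ implies
$$2/\delta\le N\le n_h\le3/\delta\le2N-2 .$$

On functions with zero sum in every class, $W$ has eigenvalues $0$ and $c_0/N$, both admissible. For a function $\varphi$ that is constant on classes,
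$$\varphi^\top(I-W)\varphi=\sum c\,(\varphi_X-\varphi_{X'})^2,$$
where the sum is over adjacent classes. Let $\operatorname{res}(X)$ be the sum of $1/c$ along the path from the core to $X$, and put $J=\sum_X|X|\operatorname{res}(X)$. Cauchy–Schwarz gives
$$\sum_i(\varphi_i-\varphi_{\rm core})^2\le J\,\varphi^\top(I-W)\varphi.\tag{8}$$
So the remaining nontrivial eigenvalues are at most $1-1/J$.

### B.2. Indistinguishability

Assign values $v_i$ to the honest clients, with $v_i=0$ on the core, and let $\mu=\bar v$. For $s=\pm1$, instance $s$ has losses $f_i(x)=x^2/2-sv_ix$. Thus $\nabla f_{\mathcal H}(x)=x-s\mu$. We take $L=1$, $\sigma=0$ and $\Delta=\zeta^2$; each construction will have $\mu^2\le\zeta^2$.

Label the gateways $G_+$ and $G_-$. In instance $s$, the gateway $G_s$ is honest and joined to the interior. The Byzantine gateway $G_{-s}$ simulates what it and the interior would do in instance $-s$, using the messages it receives from the core.

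Both executions are then copies of one virtual execution. In it, the core is joined to two gateways that follow the algorithm, each with its own interior. Each core output therefore has the same law in both instances. Since $\frac12[(x-\mu)^2+(x+\mu)^2]\ge\mu^2$, one of the instances has
$$\operatorname{err}\ge\frac N{n_h}\mu^2\ge\frac{\mu^2}2 .\tag{9}$$

Multiplying all class sizes and conductances by an integer gives arbitrarily large examples. For Remark 1, take the virtual network as the real one, with distinct labels for the two interiors. Make one gateway and its whole interior Byzantine.

### B.3. Three Constructions

Below, $\gtrsim$ hides a universal constant.

**Outliers.** Use sizes $(N,2)$, conductance $2N/(N+2)$ and values $(0,A)$. Every honest row gives the honest gateway weight $2/n_h$. Hence the nontrivial class-constant eigenvalue is $0$, and all variances are at most $2A^2/n_h$. With $A^2=n_h\min\{\zeta^2,\omega^2\}/2$,
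$$\mu^2=\frac{2\min\{\zeta^2,\omega^2\}}{n_h}\gtrsim\delta\min\{\zeta^2,\omega^2\}.\tag{10}$$
This is the server example of Karimireddy et al. (2022) in the present model.

**A slowly mixing group.** Suppose $p\le1/28$ and let $T=\lfloor1/(28p)\rfloor$. Use
$$\text{sizes }(N,2,T,T),\qquad\text{conductances }(\tfrac14,\tfrac14,\tfrac14),\qquad\text{values }(0,0,0,A).$$
Here $J=20T+8\le1/p$. Every row keeps at least half its weight within its class, so $W\succeq0$. Neighborhood variances are at most $A^2/(4T)$, and the global variance is at most $TA^2/n_h$. Choose $A^2=\min\{4T\omega^2,n_h\zeta^2/T\}$. Then
$$\mu^2=\min\Big\{\frac{4T^3\omega^2}{n_h^2},\frac{T\zeta^2}{n_h}\Big\}\gtrsim\min\Big\{\frac{\delta^2\omega^2}{p^3},\frac{\delta\zeta^2}p\Big\}.\tag{11}$$
If $p>1/28$, then $\delta\le p^2$, and (10) already gives this order.

**A nearly bipartite group.** Suppose $\nu\le1/12$ and let $T=\lfloor1/(12\nu)\rfloor$. Use
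$$\text{sizes }(N,2,T+1,T),\qquad\text{conductances }(1,1,T),\qquad\text{values }(0,A,0,A).$$
Now $J=4T+5$, and only the core has weight within its own class. For class-constant $\varphi$,
$$\varphi^\top(I+W)\varphi=\sum c\,(\varphi_X+\varphi_{X'})^2+2(N-1)\varphi_{\rm core}^2 .$$
Flip the signs on the second and fourth classes and apply Cauchy–Schwarz as in (8). This gives
$$\sum_i\varphi_i^2\le\Big(J+\frac{n_h}{2N-2}\Big)\varphi^\top(I+W)\varphi\le10T\,\varphi^\top(I+W)\varphi .$$
Both ends of the spectrum therefore have gap at least $1/(10T)>\nu\ge p$.

Every client outside the core sees a single value, so its neighborhood variance is zero. In the core that variance is at most $A^2/N$. The global variance is at most $(T+2)A^2/n_h$. Choose $A^2=\frac12\min\{N\omega^2,n_h\zeta^2/(T+2)\}$. Then
$$\mu^2=\frac{(T+2)^2A^2}{n_h^2}\gtrsim\min\Big\{\frac{\delta\omega^2}{\nu^2},\frac{\delta\zeta^2}\nu\Big\}.\tag{12}$$
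The spectral and variance constraints hold strictly. We can thus make every $w_{ii}$ positive by multiplying all off-diagonal weights by a number slightly below $1$. If $\nu>1/12$, then (10) already gives the order in (12).

Equations (9)–(12) bound $\varepsilon^\star$ below by a constant times each term of $\Phi$. This completes the proof of Theorem 1. ∎

## C. Proof of Theorem 2 and Corollary 2

### C.1. A Technical Lemma

The lower bound needs an answer that is valid for most random subsets of arbitrary messages. The least-trimmed-squares center (Rousseeuw, 1984) provides one.

**Lemma 6.** *For $\vartheta\in(0,1)$ there are $c_1,n_1>0$ with the following property. For $n\ge n_1$ and any Euclidean vectors $z_1,\dots,z_n$, there is a point $\mu$ depending only on these vectors and on $\vartheta$. If $S$ contains each index independently with a common probability in $[1/4,3/4]$, then with probability at least $1-3e^{-c_1n}$,*
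$$\|\hat\mu-\mu\|\le\vartheta\hat\sigma,$$
*where $\hat\mu$ and $\hat\sigma^2$ are the mean and variance of $(z_j)_{j\in S}$.*

*Proof.* Let $\gamma=\vartheta^2/140$ and $m=\lceil\gamma n\rceil$, so that $m\le2\gamma n$ for large $n$. Choose a set $I$ of $n-m$ indices with the least variance, breaking ties lexicographically. Let $\mu$ be its mean and put $\varrho=\max_{j\in I}\|z_j-\mu\|$. Every point outside $I$ is at distance at least $\varrho$ from $\mu$, since otherwise a swap would reduce the variance.

The vector $X=\sum_{j\in S\cap I}(z_j-\mu)$ has mean zero and $\mathbb E\|X\|\le\varrho\sqrt n$. Changing the membership of one index changes $\|X\|$ by at most $\varrho$. By the inequalities of McDiarmid and Hoeffding, with the stated probability,
$$\|X\|\le\gamma n\varrho,\qquad|S|\ge n/5,\qquad|S\setminus I|\ge m/5 .$$
Let $U=\sum_{j\in S}\|z_j-\mu\|^2$. Then $U\ge\gamma n\varrho^2/5$, so $\|X\|\le\sqrt{5\gamma nU}$. By Cauchy–Schwarz, $\|\sum_{j\in S\setminus I}(z_j-\mu)\|\le\sqrt{2\gamma nU}$. Hence
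$$\|\hat\mu-\mu\|^2\le\frac{14\gamma nU}{|S|^2}\le\frac{\vartheta^2}2\big(\hat\sigma^2+\|\hat\mu-\mu\|^2\big).$$
Rearranging proves the claim. ∎

### C.2. Proof of Theorem 2

**Part (a).** Use the iteration of Lemma 2 as the routine in Lemma 5. It has $E=\sqrt r(\zeta+\tau)/(1-\theta-\sqrt r)$, and reaches tolerance $\tau/(2K)$ in $O(\log n)$ rounds. Take $\theta$ and $\tau$ small and $K$ large, all independently of $n$. Then take $B$ large.

**Part (b).**

*Instances.* All $n$ clients are honest. Put $\epsilon=\sqrt r(1-\sqrt r)\le1/4$. Draw a uniform sign $s$. Given $s$, draw independent types $t_j\in\{\pm1\}$ with mean $s\epsilon$. Let $f_j(x)=x^2/2-t_j\zeta x$, so that $\nabla f_{\mathcal H}(x)=x-\bar t\zeta$. Set
$$W=(1-p)\Pi+\frac pn\mathbf 1\mathbf 1^\top,$$
where $\Pi$ averages within each type. The nontrivial eigenvalues of $W$ belong to $\{0,1-p\}$.

A client of type $t$ gives the other type weight $\alpha=p(1-t\bar t)/2\le p$. Its neighborhood gradient variance is $4\zeta^2\alpha(1-\alpha)\le\omega^2$. Assumptions 1–3 hold with $L=1$, $\sigma=0$ and $\Delta=\zeta^2$.

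*Hiding the imbalance.* Suppose the submitted vectors $z$ have mean $\hat\mu_t$ and variance $\hat\sigma_t^2$ within type $t$. A client $i$ of type $t$ has
$$V_i(z)=(1-\alpha)\hat\sigma_t^2+\alpha\hat\sigma_{-t}^2+\alpha(1-\alpha)\|\hat\mu_t-\hat\mu_{-t}\|^2 .$$
Since $p\le1/2$, we have $\alpha(1-\alpha)\ge(1-|\bar t|)\frac p2(1-\frac p2)$. Also $|\alpha-p/2|=p|\bar t|/2$ and $p/(2-p)=\kappa/r$. Therefore
$$\Big\|\big(1-\tfrac p2\big)\hat\mu_t+\tfrac p2\hat\mu_{-t}-(Wz)_i\Big\|^2\le\frac{\bar t^{\,2}}{r(1-|\bar t|)}\,\kappa V_i(z).\tag{13}$$
At $|\bar t|=\epsilon$ the fraction is strictly less than $1-\sqrt r$, because $\epsilon<\sqrt r$.

*A transcript independent of the types.* Fix the clients' random bits and let $\vartheta=\sqrt{\kappa r}/4$. Define ideal answers $R^k(\pm1)$ recursively. Let $z_j^k(t)$ be the vector that client $j$ would submit in round $k$ if it had type $t$ and had received $R^0(t),\dots,R^{k-1}(t)$. Let $\mu_t^k$ be the point given by Lemma 6 for $(z_j^k(t))_{j\le n}$, and set
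$$R^k(t)=(1-p/2)\mu_t^k+(p/2)\mu_{-t}^k .$$
These quantities do not depend on the actual types or on future random bits. The adversary returns the ideal answers while they satisfy (2), and exact averages afterwards.

Consider the event that $|\bar t-s\epsilon|\le n^{-1/3}$ and that the conclusion of Lemma 6 holds for both types in every round. With $c'=c_1/2$, a union bound shows that it has probability $1-o(1)$, uniformly over algorithms.

On this event and for large $n$, the weights $1-p/2$ and $p/2$ are at most $2(1-\alpha)$ and $2\alpha$. So, as long as all earlier answers were ideal, (13) and Jensen's inequality give
$$\|R^k(t_i)-(Wz^k)_i\|\le\Big(\sqrt{\kappa(1-\sqrt r)}+\sqrt2\,\vartheta\Big)\sqrt{V_i(z^k)}\le\sqrt{\kappa V_i(z^k)} .$$
By induction, every answer is ideal.

*The error.* Clipping outputs to $[-\zeta,\zeta]$ can only reduce the error. Let $x_j(t)$ be the clipped output of client $j$ on the ideal transcript for type $t$. Averaged over instances, the error is at least
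$$\frac1n\sum_j\mathbb E\big(x_j(t_j)-s\epsilon\zeta\big)^2-o(1)\zeta^2 .$$
The output $x_j(t_j)$ depends only on $t_j$ and the random bits. Given these, $s$ has variance $1-\epsilon^2$. The display is thus at least $(\epsilon^2(1-\epsilon^2)-o(1))\zeta^2$. Since $\epsilon^2(1-\epsilon^2)>r(1-\sqrt r)^3$, some instance has the claimed error for all large $n$. ∎

### C.3. Proof of Corollary 2

Use the instance of Appendix C.2 with a fixed assignment of types. Choose $n$ and the assignment so that $\bar t\ge\epsilon$ and $\bar t^{\,2}\le r(1-\bar t)$. This is possible because the second inequality is strict at $\epsilon$. By (13), the rule
$$R_i=(1-p/2)\hat\mu_{t_i}+(p/2)\hat\mu_{-t_i}$$
satisfies (2) for all inputs.

`BRED-M` forms $m_i^k=\beta m_i^{k-1}+(1-\beta)\nabla f_i(x_i^k)$, submits
$$x_i^k+q(x_i^k-x_i^{k-1})-\eta(m_i^k-qm_i^{k-1}),$$
and takes the aggregator's output as $x_i^{k+1}$. Here $x_i^{-1}=x_i^0=m_i^{-1}=0$, and `BRED` is the case $\beta=0$. By induction, $x_i^k=t_ie^k$ and $m_i^k=t_im^k$. With $\lambda=1-p$, the scalars satisfy
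$$e^{k+1}=\lambda\big((1+q)e^k-qe^{k-1}-\eta(m^k-qm^{k-1})\big),\qquad|m^k|\le\zeta+\max_{j\le k}|e^j| .$$
The polynomial $z^2-\lambda(1+q)z+\lambda q$ is positive at $\pm1$ and has constant term in $[0,1)$. Its roots therefore lie in the open unit disk, and the recursion has an absolutely summable impulse response. For a constant $C_1$ depending only on $\lambda$ and $q$,
$$\max_{j\le k+1}|e^j|\le C_1\eta\big(\zeta+\max_{j\le k}|e^j|\big).$$
When $C_1\eta\le1/2$, this gives $\sup_k|e^k|\le2C_1\eta\zeta$ for every $\beta$. Thus $\nabla f_{\mathcal H}(\bar x^k)=\bar t(e^k-\zeta)$ tends to $-\bar t\zeta$ uniformly in $k$ as $\eta\to0$. The limit in the corollary equals $\bar t^{\,2}\zeta^2\ge r(1-\sqrt r)^2\zeta^2$. Finally, $r\ge\kappa/p$ and $(1-\sqrt r)^2\ge1/4$. ∎
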